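# Commitment Without Exploration: A Short Proof of No-Regret Learning in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

Balcan, Blum, Haghtalab, and Procaccia proved that a defender of $n$ targets, facing an adversarial sequence of $T$ attackers of $k$ known types and seeing only the attacked targets, can achieve regret $O(T^{2/3}nk\log^{1/3}(nk))$. We give a short, self-contained proof of the stronger bound $4k\sqrt{T\ln(T+1)}+1$. Rates of this order already follow from the theory of linear bandits; our contribution is the proof. It uses no best-response polytopes, barycentric spanners, exploration rounds, or black-box learning algorithm. It rests on a multiplicative update that tolerates arbitrarily large loss estimates and is analyzed by one application of Jensen's inequality.

Additional Key Words and Phrases: Stackelberg security games, bandit feedback, multiplicative weights

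## 1. INTRODUCTION

In a *Stackelberg security game*, a *defender* spreads limited resources over a set of targets at random. An *attacker* learns the probability with which each target is protected, and strikes where he expects to gain the most. The right deployment depends on the attacker's preferences, which the defender seldom knows in advance.

Balcan et al. [2015] showed that repetition can make up for this ignorance. If attackers come from a known finite list of types, the defender can do almost as well as the best fixed deployment in hindsight, even without being told who attacked. This is their main theorem (Theorem 6.1 of their paper), and we give an elementary proof of it.

### 1.1. Model and Conceptual Contributions

The defender sees the outcome of one strategy per round and must estimate the losses of the others. Unbiased estimates are easy to write down, but they can be huge and negative, which breaks the usual analysis of exponential weights. The standard remedy is to construct a well-conditioned set of strategies, explore it at a prescribed rate, deduce a bound on the estimates, and pay for the exploration.

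We change the weight update instead. Given a scaled loss estimate $z$ with second moment at most $v$, we replace the factor $e^{-z}$ by

$$\sqrt{1+v}\,\bigl(\sqrt{1+z^2}-z\bigr).$$

This factor and its reciprocal both have suitable expectations, however large $z$ and $v$ are. All four steps of the standard remedy become unnecessary.

### 1.2. Overview of Our Results

Theorem 5.1 bounds the regret under partial information by $4k\sqrt{T\ln(T+1)}+1$. This implies the main theorem of Balcan et al. for all $n$, $k$, and $T$, under the same assumptions. The proof occupies Sections 4 and 5. Its only tools are orthonormal bases, Jensen's inequality, and $\ln x\le x-1$.

Section 6 extends the argument to adaptive adversaries and to a defender who can watch only one target per round. We do not revisit the separate full-information bound or the lower bound of Balcan et al.

### 1.3. Related work

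Three earlier proofs are closest to ours.

1. Balcan et al. [2015] restrict play to approximate vertices of best-response polytopes. They split time into blocks, sample a barycentric spanner [Awerbuch and Kleinberg 2008] in each block, and pass the resulting estimates to a full-information algorithm.
2. Bernasconi et al. [2023] represent a strategy by its vector of losses against the $k$ types, and obtain regret $O(k^{3/2}\sqrt{T\log T})$. Their reduction is short, but it leaves the learning problem to a black-box linear bandit algorithm on the convex hull of these vectors. We use the same representation and solve the learning problem directly.
3. Chen et al. [2026] prove an $O(\sqrt T)$ bound in a model with several attackers and optimistic tie-breaking. They run exponential weights on polytope vertices, in the manner of Dani et al. [2007] and Bubeck et al. [2012], and control the estimates by exploring a spanner or an optimized distribution. Our proof keeps the estimator and the potential function of this approach. It drops the polytopes, the exploration distribution, the range bound, and the constraint on the learning rate.

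Linear bandits can also be handled without a fixed exploration distribution, using self-concordant barriers [Abernethy et al. 2008], truncated log-concave distributions [Ito et al. 2020], or minimax duality and information theory [Russo and Van Roy 2016; Lattimore and Szepesvári 2019]. We need none of these tools.

Several of our ingredients are borrowed. Harris et al. [2024] use optimal responses to a grid of type frequencies, as we do in Section 4. Lemma 5.2 describes the least-squares estimator of Dani et al. [2007] in an orthonormal basis. Tracking the total weight goes back to Littlestone and Warmuth [1994].

The update also has precedents. Variance bonuses appear, alongside explicit exploration, in Bartlett et al. [2008] and Zimmert and Lattimore [2022], and Zhao et al. [2025] use a bonus to offset the bias of clipped estimates. Since $\sqrt{1+z^2}-z=e^{-\operatorname{arsinh}z}$, our update damps large estimates logarithmically, in the spirit of Catoni [2012]. Neu [2015] replaces exploration by optimistic bias in multi-armed bandits. What we believe to be new is Lemma 5.3 and its use to remove exploration.

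## 2. PRELIMINARIES

We use the model of Balcan et al. [2015], which has the following components.

- *Rounds and targets.* There are $T\ge1$ rounds and a set $N=\{1,\dots,n\}$ of targets.
- *Strategies.* The defender's resources determine a polytope $\mathcal P\subseteq[0,1]^n$ of mixed strategies. Under $\mathbf p\in\mathcal P$, target $i$ is covered with probability $p_i$.
- *Utilities.* An attack on $i$ gives the defender $U_d(i,\mathbf p)=u_d^c(i)p_i+u_d^u(i)(1-p_i)\in[-1,1]$.
- *Attackers.* There is a set $K$ of $k$ types. Type $\alpha$ responds to $\mathbf p$ by attacking a target $b_\alpha(\mathbf p)$ that maximizes his expected utility, with ties broken in an arbitrary fixed order.

The defender knows $\mathcal P$, $U_d$, and the maps $b_\alpha$.

## 3. PROBLEM FORMULATION

Before play begins, an adversary fixes a hidden sequence $a_1,\dots,a_T\in K$. In round $t$ the defender commits to a randomly chosen $\mathbf p_t\in\mathcal P$. Under *partial information* feedback, the defender then sees only the target $b_{a_t}(\mathbf p_t)$. The regret is

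$$R_T=\sup_{\mathbf p\in\mathcal P}\sum_{t=1}^T U_d(b_{a_t}(\mathbf p),\mathbf p)-\sum_{t=1}^T U_d(b_{a_t}(\mathbf p_t),\mathbf p_t).$$

We work with the losses

$$\ell_\alpha(\mathbf p)=\tfrac12\bigl(1-U_d(b_\alpha(\mathbf p),\mathbf p)\bigr)\in[0,1].$$

These $k$ functions are known, and the feedback in round $t$ determines the number $\ell_{a_t}(\mathbf p_t)$. Writing $L(\mathbf p)=\sum_t\ell_{a_t}(\mathbf p)$ and $L_{alg}=\sum_t\ell_{a_t}(\mathbf p_t)$, we have

$$R_T=2\Bigl(L_{alg}-\inf_{\mathbf p\in\mathcal P}L(\mathbf p)\Bigr).$$

## 4. CANDIDATES FOR THE OFFLINE OPTIMUM

The function $L$ depends only on how often each type appears, so there are at most $(T+1)^k$ possibilities for it. For each possibility choose a minimizer or, if there is none, a strategy within $1/2$ of the infimum. Call the chosen strategies *candidates*, and let $\mathcal C$ be the set of them. This set does not depend on the actual sequence, and

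$$|\mathcal C|\le(T+1)^k,\qquad R_T\le 2\Bigl(L_{alg}-\min_{\mathbf p\in\mathcal C}L(\mathbf p)\Bigr)+1. \tag{1}$$

## 5. UPPER BOUND – PARTIAL INFORMATION

**THEOREM 5.1.** *In every repeated security game with partial information feedback, $k$ attacker types, and horizon $T$, Algorithm 1 below satisfies, for every attacker sequence,*

$$\mathbb E[R_T]\le 4k\sqrt{T\ln(T+1)}+1\le 8kT^{2/3}.$$

*In particular, $\mathbb E[R_T]=O\bigl(T^{2/3}nk\log^{1/3}(nk)\bigr)$.*

The last assertion is immediate from the displayed bound when $nk\ge2$. When $n=k=1$, the loss is affine on $\mathcal P$, so the single candidate is optimal and the regret is zero.

### 5.1. Overview of the Approach

The algorithm keeps a positive weight on each candidate and always samples in proportion to the weights. Lemma 5.2 supplies unbiased loss estimates whose second moments are small on average over the candidates. Lemma 5.3 turns these estimates into weight multipliers. We then compare the total weight with the weight of the best candidate.

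### 5.2. Estimating the Losses

Let $q$ be a distribution on $\mathcal C$ with full support. Regard the $\ell_\alpha$ as functions on $\mathcal C$. Let $\phi_1,\dots,\phi_d$, where $d\le k$, be an orthonormal basis of their span under the inner product $\langle f,g\rangle=\mathbb E_{\mathbf y\sim q}[f(\mathbf y)g(\mathbf y)]$. Define

$$G_q(\mathbf p,\mathbf y)=\sum_{i=1}^d\phi_i(\mathbf p)\phi_i(\mathbf y).$$

**LEMMA 5.2.** *Let $\mathbf y\sim q$. For all $\mathbf p\in\mathcal C$ and $\alpha\in K$,*

$$\mathbb E[G_q(\mathbf p,\mathbf y)\ell_\alpha(\mathbf y)]=\ell_\alpha(\mathbf p),\qquad \mathbb E[G_q(\mathbf p,\mathbf y)^2]=G_q(\mathbf p,\mathbf p),\qquad \mathbb E[G_q(\mathbf y,\mathbf y)]\le k.$$

PROOF. The first expectation is $\sum_i\langle\ell_\alpha,\phi_i\rangle\phi_i(\mathbf p)$, which is the basis expansion of $\ell_\alpha$ evaluated at $\mathbf p$. By orthonormality, the second is $\sum_i\phi_i(\mathbf p)^2$ and the third is $d$. □

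### 5.3. Updating the Weights

**LEMMA 5.3.** *Let $z$ be a random variable with $\mathbb E[z]=\mu\ge0$ and $\mathbb E[z^2]\le v$. Then $M=\sqrt{1+v}\,\bigl(\sqrt{1+z^2}-z\bigr)$ is positive, and*

$$\mathbb E[M]\le1-\mu+v,\qquad \mathbb E[1/M]\le1+\mu.$$

PROOF. Positivity holds because $\sqrt{1+z^2}>z$. Put $s=\sqrt{1+v}\ge1$, and note that $1/M=(\sqrt{1+z^2}+z)/s$. Jensen's inequality gives $\mathbb E\sqrt{1+z^2}\le s$. Hence

$$\mathbb E[M]\le s(s-\mu)\le1+v-\mu,\qquad \mathbb E[1/M]\le\frac{s+\mu}{s}\le1+\mu.\qquad\square$$

The second moment is absent from the bound on $\mathbb E[1/M]$, which is the bound we apply to the best candidate. It enters only the bound on $\mathbb E[M]$, which we average over all candidates. This is why no exploration is needed.

### 5.4. Putting It All Together

---

**ALGORITHM 1:** COMMITMENT WITHOUT EXPLORATION

Set $\eta=\sqrt{\ln(T+1)/T}$ and $w_1(\mathbf p)=1$ for all $\mathbf p\in\mathcal C$. For $t=1,\dots,T$:

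1. Let $W_t=\sum_{\mathbf p\in\mathcal C}w_t(\mathbf p)$ and $q_t=w_t/W_t$.
2. Commit to $\mathbf p_t\sim q_t$, and compute $\ell_{a_t}(\mathbf p_t)$ from the attacked target.
3. For each $\mathbf p\in\mathcal C$, set
$$z_t(\mathbf p)=\eta\,G_{q_t}(\mathbf p,\mathbf p_t)\,\ell_{a_t}(\mathbf p_t),\qquad v_t(\mathbf p)=\eta^2G_{q_t}(\mathbf p,\mathbf p),$$
$$w_{t+1}(\mathbf p)=w_t(\mathbf p)\,\sqrt{1+v_t(\mathbf p)}\,\Bigl(\sqrt{1+z_t(\mathbf p)^2}-z_t(\mathbf p)\Bigr).$$

---

PROOF OF THEOREM 5.1. The weights stay positive, so every $q_t$ has full support. Let $\mathbb E_t$ denote expectation conditional on everything before $\mathbf p_t$ is drawn. Under this conditioning, $q_t$ and $v_t$ are fixed. Since losses lie in $[0,1]$, Lemma 5.2 gives

$$\mathbb E_t[z_t(\mathbf p)]=\eta\,\ell_{a_t}(\mathbf p)\ge0,\qquad \mathbb E_t[z_t(\mathbf p)^2]\le v_t(\mathbf p),\qquad \sum_{\mathbf p}q_t(\mathbf p)v_t(\mathbf p)\le\eta^2k.$$

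Thus Lemma 5.3 applies to each ratio $w_{t+1}(\mathbf p)/w_t(\mathbf p)$. Averaging its first bound over $q_t$ yields

$$\mathbb E_t\!\left[\frac{W_{t+1}}{W_t}\right]=\sum_{\mathbf p}q_t(\mathbf p)\,\mathbb E_t\!\left[\frac{w_{t+1}(\mathbf p)}{w_t(\mathbf p)}\right]\le1-\eta\,\mathbb E_t[\ell_{a_t}(\mathbf p_t)]+\eta^2k. \tag{2}$$

Its second bound says that, for every $\mathbf p\in\mathcal C$,

$$\mathbb E_t\!\left[\frac{w_t(\mathbf p)}{w_{t+1}(\mathbf p)}\right]\le1+\eta\,\ell_{a_t}(\mathbf p). \tag{3}$$

Apply $\ln x\le x-1$ to the ratios on the left of (2) and (3), take expectations, and sum over $t$. The logarithms telescope. Since $W_1=|\mathcal C|$ and $w_1(\mathbf p)=1$, we get

$$\mathbb E[\ln W_{T+1}]\le\ln|\mathcal C|-\eta\,\mathbb E[L_{alg}]+\eta^2kT, \tag{4}$$

$$\mathbb E[\ln w_{T+1}(\mathbf p)]\ge-\eta L(\mathbf p). \tag{5}$$

As $w_{T+1}(\mathbf p)\le W_{T+1}$, every candidate $\mathbf p$ satisfies

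$$\mathbb E[L_{alg}]-L(\mathbf p)\le\frac{\ln|\mathcal C|}{\eta}+\eta kT\le2k\sqrt{T\ln(T+1)}.$$

Together with (1), this proves the first inequality of the theorem. The second follows from $\ln(1+T)\le3\ln(1+T^{1/3})\le3T^{1/3}$ and $4\sqrt3+1<8$. □

## 6. DISCUSSION

*General Stackelberg games.* The proof uses only that there are $k$ known loss functions with values in $[0,1]$ and that the incurred loss is observed. The same bound therefore holds for general repeated Stackelberg games with leader utilities in $[-1,1]$, whatever the numbers of actions.

*Computation.* Like the algorithm of Balcan et al., ours maintains exponentially many weights. We make no claim of computational efficiency.

*Adaptive adversaries.* Balcan et al. ask about partial feedback when $a_t$ may depend on $\mathbf p_1,\dots,\mathbf p_{t-1}$ and $q_1,\dots,q_t$. High-probability bounds for linear bandits [Bartlett et al. 2008] offer one route to an answer, but Algorithm 1 handles this case unchanged.

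Include $a_t$ in the conditioning of $\mathbb E_t$. Then (1)–(4) still hold, and we need only replace (5). By (3), the inequality $1+x\le e^x$, and the tower rule, the variable $Y(\mathbf p)=e^{-\eta L(\mathbf p)}/w_{T+1}(\mathbf p)$ has expectation at most $1$. Jensen's inequality then gives

$$\mathbb E\Bigl[-\eta\min_{\mathbf p\in\mathcal C}L(\mathbf p)-\ln W_{T+1}\Bigr]\le\mathbb E\Bigl[\ln\sum_{\mathbf p\in\mathcal C}Y(\mathbf p)\Bigr]\le\ln|\mathcal C|.$$

Adding (4) and using (1), we obtain $\mathbb E[R_T]\le6k\sqrt{T\ln(T+1)}+1$. Here the benchmark is the best strategy against the realized sequence.

*Watching a single target.* Balcan et al. note that their algorithm needs only to detect an attack on one chosen target per round. Our proof allows this too. Watch an independent, uniformly random target $i_t$. In place of $\ell_{a_t}(\mathbf p_t)$, use $\frac n2\bigl(1-U_d(i_t,\mathbf p_t)\bigr)$ if $i_t$ is attacked, and $0$ otherwise.

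Given the past and $\mathbf p_t$, this quantity has mean $\ell_{a_t}(\mathbf p_t)$ and second moment at most $n$. After multiplying $v_t$ by $n$, the proof of Theorem 5.1 goes through with $\eta^2nk$ in place of $\eta^2k$. Taking $\eta=\sqrt{\ln(T+1)/(nT)}$ gives

$$\mathbb E[R_T]\le4k\sqrt{nT\ln(T+1)}+1\le8\sqrt n\,kT^{2/3},$$

which is again within their bound.
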